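# Powertrain-Agnostic Eco-Driving: A Sharp 4/3 Bound for Traction Consumption That Is Convex in Wheel Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular eco-driving architectures plan a speed profile without a powertrain model. This paper determines the exact worst-case cost of doing so. The vehicle has known quadratic drag, and the road has arbitrary slopes and upper speed limits, provided that the traction force suffices to hold those limits. Consumption is an unknown convex function of wheel power, without recuperation. For every feasible deadline $T$ and every $\kappa\in(1,2]$, a single trajectory arrives by $\kappa T$ and consumes, for every such powertrain, at most $\kappa^2/(4(\kappa-1))$ times that powertrain's optimum for the deadline $T$. The trajectory minimizes traction work under a power cap computed from the trip data. The factor is best possible for each $\kappa$, so the optimal common factor for time and energy is $4/3$. For the same model, $\Theta(\varepsilon^{-1/2})$ bits about the powertrain are necessary in the worst case, and always sufficient, to reduce both factors to $1+\varepsilon$.

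**Keywords:** Trajectory Planning, Eco-Driving, Optimal Control, Simultaneous Approximation

## I. Introduction

The energy needed for a trip depends on both the speed profile and the powertrain. Optimizing the profile for a detailed powertrain model ties the planner to one vehicle variant. Alvarez Prado, Nenchev and Rathgeber [1] identify this as an obstacle to deployment across a fleet. They propose a powertrain-agnostic planner for braking maneuvers on a constant slope, and leave variable slopes and the assessment of energy savings to future work. Their architecture raises a basic question: how close can a planner that does not know the powertrain come to one that does?

For a known powertrain, the Optimal Control Problem (OCP) has been studied extensively. The maximum principle describes the optimal phases for cars [2] and trains [3]. Global optimality results and convex relaxations are available under various assumptions [4]–[7]. Our consumption model, a convex function of drive power, is of the type used in [5]. Other works avoid the powertrain model. The surrogate cost of [8] needs no calibration and performs well in simulation for two consumption models, and [9] studies the energy effect of separating velocity planning from torque distribution. To our knowledge, no agnostic planner has a proven worst-case guarantee over a class of powertrains on general roads.

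Guarantees for many objectives at once are known in scheduling. In the speed-scaling model of [10], one schedule is optimal for every convex power function. Approximate versions of this property, based on majorization, appear in [11], [12], and small sets of solutions serving many objectives are studied in [13]. We borrow this viewpoint. For a vehicle, however, the amount of work depends on the trajectory, and a common optimum need not exist.

We consider a vehicle with quadratic drag on a road with arbitrary slopes and upper speed limits that its traction force can hold. Consumption is convex in wheel power and vanishes when coasting or braking. The contributions are as follows.

1. **A universal trajectory (Theorem 1).** Minimizing traction work under a suitable power cap loses at most a factor $\kappa\in(1,2]$ in time and
$$C(\kappa)=\frac{\kappa^2}{4(\kappa-1)}\tag{1}$$
in energy, for all these powertrains at once. In particular, $C(4/3)=4/3$ and $C(2)=1$.
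2. **The information needed for near-optimality (Theorem 2).** A catalog of $2^{O(\varepsilon^{-1/2})}$ trajectories contains, for each powertrain, one within $1+\varepsilon$ in time and energy. The bound does not depend on the road, and the order of the exponent is optimal.
3. **Sharpness (Theorem 3).** No planner improves (1) for any $\kappa\in(1,2]$, even for two powertrains that differ only in rated power.

The upper bounds extend, with larger factors, to recuperation with round-trip efficiency below one on trips without a net energy gain (Corollary 1).

Sec. II states the model. Sec. III constructs the universal trajectory, and Sec. IV constructs the catalog. Sec. V presents a worst-case road. Two longer proofs are given in the appendices.

## II. Problem Formulation

We use the longitudinal model of [1], with variable slope and with traction allowed. Let $s\in[0,S]$ be the position, $v$ the velocity, $k=v^2/2$, and $u$ the wheel force per unit mass. Then
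$$k'(s)=u(s)-2c\,k(s)-a(s).\tag{2}$$
Here $c>0$ is the air resistance coefficient, and the bounded measurable function $a$ collects rolling and slope resistance. The constraints are
$$k(0)=k_0,\qquad 0\le k(s)\le \bar k(s),\qquad u_{\min}\le u(s)\le u_{\max},\tag{3}$$
with $u_{\min}<0<u_{\max}$. The bounded measurable function $\bar k$ encodes speed limits, curves and stops. Target velocities, including the final one, are thus upper bounds. Throughout, we assume that the traction force can hold the speed limit:
$$a(s)+2c\,\bar k(s)\le u_{\max}.\tag{4}$$
Statements about forces and powers are understood almost everywhere.

A *trajectory* is a Lipschitz function $k$ that satisfies (2) and (3) and has finite travel time $t(k)=\int_0^S ds/v$. We write $dt=ds/v$, and $p=uv$ for the wheel power. All trajectories satisfy $p\le\bar p:=u_{\max}\sqrt{2\sup\bar k}$. Let $\mathcal K(T)$ be the set of trajectories with $t(k)\le T$. A *trip* consists of the data above and a deadline $T$ with $\mathcal K(T)\neq\emptyset$.

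A *powertrain* is a convex, lower semicontinuous function $\Phi:\mathbb R\to[0,\infty]$ that vanishes for $p\le0$. The value $\infty$ models a power rating. The consumption and its optimum are
$$E_\Phi(k)=\int\Phi(p)\,dt,\qquad E_\Phi^*=\inf_{k\in\mathcal K(T)}E_\Phi(k).$$

An agnostic planner knows the trip but not $\Phi$. We call a trajectory $k$ **$(\kappa,C)$-universal** if
$$t(k)\le\kappa T\quad\text{and}\quad E_\Phi(k)\le C\,E_\Phi^*\ \text{ for every powertrain }\Phi.$$
The problem is to find, for each $\kappa$, the least $C$ that can be achieved on every trip.

## III. Power-Cap Approach

Write $y^+=\max(y,0)$, and let $W(k)=\int u^+ds$ be the traction work. For a cap $\theta\ge0$, consider the OCP
$$\min_k\ W(k)\qquad\text{s.t.}\qquad k\in\mathcal K(\kappa T),\quad p\le\theta.\tag{5}$$

**Theorem 1.** *For every trip satisfying (4) and every $\kappa\in(1,2]$, there is a cap $\theta\geq 0$, depending only on the trip and $\kappa$, such that (5) has a solution and every solution is $(\kappa,C(\kappa))$-universal.*

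The proof occupies the rest of this section.

### A. Formulation of convex functionals

For a power level $x\ge0$, define
$$A_x(k)=\int(p-x)^+dt,\qquad M_x(k)=\int_0^S\max\Big(u,\frac xv\Big)ds=A_x(k)+x\,t(k).$$
Thus $A_x$ is the work done in excess of the level $x$, and $A_0=M_0=W$. Since $M_x=\int\max(p,x)\,dt$,
$$0\le M_y(k)-M_x(k)\le(y-x)T\qquad\text{for }0\le x\le y,\ k\in\mathcal K(T).\tag{6}$$

**Lemma 1.** *Each set $\mathcal K(T)$ is convex and compact in the uniform norm. Each $M_x$ is convex and lower semicontinuous on it.*

*Proof.* By (2), $u$ is affine in $k$, and $1/v=(2k)^{-1/2}$ is convex in $k$. All trajectories share a bound and a Lipschitz constant. Uniform convergence therefore implies weak-* convergence of the forces, which preserves (3). By Fatou's lemma, $t$ is lower semicontinuous. The Arzelà–Ascoli theorem gives compactness. Finally,
$$M_x(k)=\sup_Z\Big(\int_Zu\,ds+x\int_{[0,S]\setminus Z}\frac{ds}{v}\Big)$$
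over measurable sets $Z$. This is a supremum of convex, lower semicontinuous functionals. ∎

### B. Capping the power

Suppose that a vehicle with power limited to $\theta$ tries to follow a trajectory $k$. Whenever it is slower than $k$, it applies the power $\theta$ until it regains the reference speed. The following lemma, proved in Appendix A, describes the result.

**Lemma 2.** *For every trajectory $k$ and every $\theta>0$, there are a trajectory $k^\theta$ with power $p^\theta\le\theta$ and a measurable set $\Omega$ such that:*

1. *outside $\Omega$, $k^\theta=k$ and $u^\theta=u$;*
2. *on $\Omega$, $p^\theta=\theta$, and $\int_\Omega u^\theta ds\le\int_\Omega u\,ds$;*
3. *$t(k^\theta)$ is continuous in $\theta$, and $k^\theta=k$ for $\theta\ge\bar p$.*

For $x\le\theta$, the integrand of $M_x(k^\theta)$ equals $u^\theta$ on $\Omega$. Items 1 and 2 therefore give
$$M_x(k^\theta)\le M_x(k)\qquad\text{for }0\le x\le\theta.\tag{7}$$
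Taking $x=0$ and $x=\theta$ yields
$$W(k^\theta)\le W(k),\qquad t(k^\theta)\le M_\theta(k)/\theta.\tag{8}$$

### C. Choice of the cap

Define
$$e(x)=\Big(\frac1T\min_{k\in\mathcal K(T)}M_x(k)-x\Big)^+.$$
Each value comes from a convex program that involves only the trip. Since $A_x=M_x-xt$ and $A_x\ge0$,
$$A_x(k)\ge T\,e(x)\qquad\text{for all }k\in\mathcal K(T).\tag{9}$$
By (6), $e$ is continuous and $x+e(x)\ge e(0)$. Also, $e(x)=0$ for $x\ge\bar p$.

If $e(0)=0$, the deadline can be met by coasting and braking alone, as in the maneuvers of [1]. We then take $\theta=0$. Every feasible point of (5) has zero consumption, and Theorem 1 holds.

Assume from now on that $e(0)>0$. Let $H$ be the convex hull of the graph $\{(x,e(x)):0\le x\le\bar p\}$. Choose
$$(x_*,y_*)\in\operatorname*{arg\,min}_{(x,y)\in H,\ y>0}\Big[\ln y+(\kappa-1)\frac xy\Big],\qquad \theta=\frac{y_*}{\kappa-1}.\tag{10}$$
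The set $H$ is compact, and $x+y\ge e(0)>0$ on it. The objective thus tends to $+\infty$ as $y\to0$, so the minimum exists.

**Lemma 3.** *There are $m>0$ and $k^\circ\in\mathcal K(T)$ such that*
$$e(x)\ge m(\theta-x)\quad\text{for all }x\ge0,\tag{11}$$
$$M_\theta(k^\circ)\le\kappa\theta T,\qquad W(k^\circ)\le C(\kappa)\,m\theta T.\tag{12}$$

*Proof.* The gradient of the objective in (10) at $(x_*,y_*)$ is $\theta^{-1}\big(1,(\theta-x_*)/y_*\big)$. First-order optimality on the convex set $H$ gives
$$\frac{\theta-x_*}{y_*}\,y\ge\theta-x\qquad\text{for all }(x,y)\in H.$$
The point $(0,e(0))$ shows that $x_*<\theta$, and the point $(\bar p,0)$ shows that $\theta\le\bar p$. Hence (11) holds with $m=y_*/(\theta-x_*)$.

Write $(x_*,y_*)=\sum_i\lambda_i(x_i,e(x_i))$ as a finite convex combination with positive weights. The point $(x_*,y_*)$ lies on the supporting line $y=m(\theta-x)$, so every $(x_i,e(x_i))$ does too. In particular, $x_i\le\theta$.

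Let $k_i$ minimize $M_{x_i}$ over $\mathcal K(T)$. Then $M_{x_i}(k_i)\le T(x_i+e(x_i))$, and (6) gives
$$W(k_i)\le T(x_i+e(x_i)),\qquad M_\theta(k_i)\le T(\theta+e(x_i)).$$
Put $k^\circ=\sum_i\lambda_ik_i$. By Lemma 1, $M_\theta(k^\circ)\le T(\theta+y_*)=\kappa\theta T$. Using $x_*=\theta-y_*/m$, we also obtain
$$W(k^\circ)\le T(x_*+y_*)=\theta T\Big(\kappa-\frac{\kappa-1}m\Big).$$
This is at most $C(\kappa)m\theta T$, because
$$C(\kappa)\,m+\frac{\kappa-1}m\ge2\sqrt{C(\kappa)(\kappa-1)}=\kappa.\qquad∎$$

### D. Solving the agnostic problem

*Proof of Theorem 1.* Consider the convex program
$$\min_k\ W(k)\qquad\text{s.t.}\qquad k\in\mathcal K(\kappa T),\quad M_\theta(k)\le\kappa\theta T.\tag{13}$$
By Lemmas 1 and 3, it has a minimizer, with value at most $C(\kappa)m\theta T$. Every feasible point of (5) is feasible for (13), since $p\le\theta$ implies $M_\theta=\theta t$. By (8), capping a minimizer of (13) gives a feasible point of (5) with no more work. Hence (5) has a solution, and every solution $k^*$ satisfies $W(k^*)\le C(\kappa)m\theta T$.

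Fix a powertrain $\Phi$. We claim that
$$E_\Phi^*\ge mT\,\Phi(\theta).\tag{14}$$
This is clear if $\Phi(\theta)=0$. Otherwise, take an affine minorant of $\Phi$ that is positive at $\theta$. Since $\Phi(0)=0$, it has the form $\sigma(p-x)$ with $\sigma>0$ and $0\le x<\theta$. For every $k\in\mathcal K(T)$, the inequality $\Phi\ge0$ together with (9) and (11) gives
$$E_\Phi(k)\ge\sigma A_x(k)\ge mT\,\sigma(\theta-x).$$
As $\Phi$ is the supremum of its affine minorants, (14) follows.

If $\Phi(\theta)=\infty$, then $E_\Phi^*=\infty$ and there is nothing to prove. Otherwise, convexity gives $\Phi(p)\le p^+\Phi(\theta)/\theta$ for $p\le\theta$. Therefore
$$E_\Phi(k^*)\le\frac{\Phi(\theta)}\theta W(k^*)\le\frac{W(k^*)}{m\theta T}\,E_\Phi^*\le C(\kappa)E_\Phi^*.\qquad∎$$

The ratio $W(k^*)/(m\theta T)$ is available to the planner. It certifies the performance of $k^*$ for all powertrains on the trip at hand.

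For $\kappa=4/3$ and any weight $w\ge0$, the theorem also gives
$$E_\Phi(k^*)+w\,t(k^*)\le\tfrac43\,(E_\Phi^*+wT).$$
The term with $w$ can represent idling losses, auxiliary loads, or a travel time penalty as in [1].

## IV. Catalog Approach for Near-Optimal Solutions

We now let the planner offer several trajectories. An *$\varepsilon$-catalog* for a trip is a finite subset of $\mathcal K((1+\varepsilon)T)$ that contains, for every powertrain $\Phi$, a trajectory $k$ with $E_\Phi(k)\le(1+\varepsilon)E_\Phi^*$. A module that knows the trip and $\Phi$ selects an entry by sending its index. The binary logarithm of the catalog size is the number of bits that the planner receives.

**Theorem 2.** *There are absolute constants $c_-,c_+,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$:*

*(a) every trip satisfying (4) has an $\varepsilon$-catalog with at most $2^{c_+/\sqrt\varepsilon}$ entries;*

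*(b) on some trip satisfying (4), every $\varepsilon$-catalog has at least $2^{c_-/\sqrt\varepsilon}$ entries.*

Part (a) is proved below, and part (b) in Appendix B.

### A. Using the additional time

**Lemma 4.** *For $k\in\mathcal K(T)$ and $\hat T\ge T$, there is $\hat k\in\mathcal K(\hat T)$ with*
$$A_x(\hat k)\le\big(M_x(k)-x\hat T\big)^+\qquad\text{for all }x\ge0.$$
*Moreover, $\hat k=k^\theta$ for some $\theta>0$, or $W(\hat k)=0$.*

*Proof.* If $t(k^\theta)=\hat T$ for some $\theta$, take $\hat k=k^\theta$. For $x\le\theta$ the claim is (7), and for $x>\theta$ we have $A_x(\hat k)=0$.

Otherwise, item 3 of Lemma 2 implies $t(k^\theta)<\hat T$ for all $\theta>0$. Then $W(k^\theta)\le\theta\hat T\to0$ as $\theta\to0$. By Lemma 1, some $\hat k\in\mathcal K(\hat T)$ has $W(\hat k)=0$, and all $A_x(\hat k)$ vanish. ∎

### B. Constructing the catalog

We use the one-dimensional case of Bronshtein's theorem [14]: the convex functions $[0,1]\to[0,2]$ with Lipschitz constant at most $2$ can be partitioned into $2^{O(\varepsilon^{-1/2})}$ cells of diameter at most $\varepsilon/2$ in the uniform norm.

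*Proof of Theorem 2(a).* For $k\in\mathcal K(T)$, put $N_x(k)=A_x(k)+xT$. Then $N_x\ge M_x\ge W$ and $N_x\ge xT$. Say that $g\in\mathcal K(T)$ *covers* $k$ if
$$M_x(g)\le(1+\varepsilon)N_x(k)\qquad\text{for all }x\ge0.$$
In that case, Lemma 4 with $\hat T=(1+\varepsilon)T$ gives $A_x(\hat g)\le(1+\varepsilon)A_x(k)$ for all $x\ge0$.

Every powertrain is an increasing limit of maxima of zero and finitely many affine minorants. Each such maximum is a nonnegative combination of functions $(p-x)^+$ with $x\ge0$. Monotone convergence therefore yields
$$E_\Phi(\hat g)\le(1+\varepsilon)E_\Phi(k)\qquad\text{for every }\Phi.\tag{15}$$
It remains to cover $\mathcal K(T)$ with few trajectories $g$. The corresponding $\hat g$ form the catalog.

Let $g_0$ minimize $W$ over $\mathcal K(T)$, with value $W_0$. By (6), $M_x(g_0)\le W_0+xT$. So $g_0$ covers every $k$ with $\varepsilon W(k)\ge W_0$.

Split the remaining trajectories into at most $\lceil\log_2(1/\varepsilon)\rceil$ classes of the form $Q\le W(k)\le2Q$, with $Q>0$. Within a class, substitute $x=Qz/(T(1-z))$ and define
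$$f_k(z)=\frac{1-z}Q\,N_x(k)=z+\int\Big(\frac{(1-z)p^+}Q-\frac zT\Big)^+dt.$$
The last expression is defined on all of $[0,1]$. It is convex, has slopes in $[-2,1]$, and satisfies
$$\tfrac12\le\max(z,1-z)\le f_k(z)\le2.$$
Group the trajectories of the class by the Bronshtein cell that contains $f_k$, and pick one $g$ from each group. For every $k$ in that group,
$$f_g\le f_k+\varepsilon/2\le(1+\varepsilon)f_k.$$
Thus $M_x(g)\le N_x(g)\le(1+\varepsilon)N_x(k)$, so $g$ covers $k$. The total number of representatives is $2^{O(\varepsilon^{-1/2})}$. ∎

### C. Recuperation

As in [1], suppose that the planner knows the recuperation deceleration $a_{\rm eng}$. The recoverable work is $R(k)=\int\min\big((-u)^+,a_{\rm eng}\big)ds$. The net consumption is
$$E^{\rm net}=E_\Phi-\beta R,$$
with an unknown factor $\beta\ge0$. We say that the round-trip efficiency is at most $\eta$ if $\beta p\le\eta\,\Phi(p)$ for all $p\ge0$.

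Net consumption can be negative on a descent, where ratios lose their meaning. We exclude a net energy gain by assuming
$$\int_0^Sa\,ds\ge k_0.\tag{16}$$
This holds for any trip that starts at rest and ends no lower than it starts.

**Corollary 1.** *Assume (4) and (16), and let $\eta<1$. For the net consumption of all pairs $(\Phi,\beta)$ with round-trip efficiency at most $\eta$, Theorem 1 holds with energy factor $C(\kappa)/(1-\eta)$. Theorem 2(a) holds with energy factor $1+\varepsilon/(1-\eta)$ and a larger absolute constant $c_+$. The time factors are unchanged.*

*Proof.* Put $B=W-R=\int\max(u,-a_{\rm eng})\,ds$. By (2) and (16), $B\ge\int u\,ds\ge0$. Hence $R\le W$, and
$$(1-\eta)E_\Phi\le E^{\rm net}\le E_\Phi.$$
This proves the first claim.

For the second, subdivide each group in the preceding proof by the value of $B\in[0,2Q]$, into intervals of length $\varepsilon Q$. Each $k$ is then covered by a representative $g$ with $B(g)\le B(k)+\varepsilon W(k)$. The same inequality holds when $g=g_0$, because $B(g_0)\le W_0\le\varepsilon W(k)$.

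We also have $B(\hat g)\le B(g)$. If $\hat g=g^\theta$, this follows from items 1 and 2 of Lemma 2. Otherwise, $B(\hat g)\le W(\hat g)=0$.

The function $\Phi_0=\Phi-\beta p^+$ is a powertrain, and $E^{\rm net}=E_{\Phi_0}+\beta B$. Applying (15) to $\Phi_0$ gives
$$E^{\rm net}(\hat g)\le E^{\rm net}(k)+\varepsilon E_\Phi(k)\le\Big(1+\frac\varepsilon{1-\eta}\Big)E^{\rm net}(k).\qquad∎$$

## V. Case Study: A Worst-Case Road

We return to the model without recuperation. Consider two powertrains with the same constant efficiency, the second having rated power $P$:
$$\Phi_1(p)=p^+,\qquad \Phi_2(p)=\begin{cases}p^+,&p\le P,\\ \infty,&p>P.\end{cases}$$

**Theorem 3.** *Fix $c>0$, $u_{\min}<0<u_{\max}$, $\kappa\in(1,2]$ and $0<C<C(\kappa)$. There are a trip satisfying (4) and a rating $P$ such that no $k\in\mathcal K(\kappa T)$ satisfies $E_{\Phi_i}(k)\le C E^*_{\Phi_i}$ for both $i=1,2$.*

The road consists of a slow approach, a valley, and a summit that coasting narrowly fails to reach. The missing energy can be supplied at the summit, which requires high power or extra time. It can also be supplied during the approach, but drag then dissipates part of it.

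We first normalize the data. A change of length unit gives $c=1$. Multiplying $k,\bar k,a,u$ by $\lambda>0$ preserves (2), rescales all times and all powers by fixed factors, and preserves the class of powertrains. It therefore suffices to construct an example with sufficiently large force limits, and then to choose $\lambda$ small.

*Proof.* **The road.** Fix $z\in(0,1)$ and put $b=\frac12\ln(1/z)$. Let $h>0$ be small; all asymptotic notation refers to $h\to0$. Set
$$S=h+b,\qquad k_0=h^4/2,\qquad d=h^5,\qquad \bar k=b+1,$$
and
$$r(s)=\begin{cases}k_0,&0\le s\le h,\\ \min(k_0+s-h,\ S-s-d),&h\le s\le S,\end{cases}\qquad a=-r'-2r.$$
The function $a$ is bounded uniformly in $h$, so (4) holds for large $u_{\max}$. For any trajectory, $D=k-r$ satisfies
$$D'=u-2D,\qquad D(0)=0,\qquad D(S)\ge d.\tag{17}$$
The last condition is $k(S)\ge0$. Coasting over $[0,h]$ takes the time $T_1=1/h$.

**Two reference trajectories.** The first coasts until $S-2d$ and then follows $k=(S-s)/2$. On that final interval $u=\frac12+2D$, so its work is $d+2d^2$.

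The second applies a constant force on $[0,h]$, chosen so that $D(h)=d/z$, and then coasts. It has $D\ge d$ on $[h,S]$. On $[0,h]$ its force is $(1+o(1))d/(zh)$ and its speed is $(1+o(1))h^2$. Let $P$ be its peak power. Then
$$P=(1+o(1))\frac d{zT_1}.$$

Both trajectories have $0\le u\le1$ and respect the speed limit. Both satisfy $k\ge k_0$ on $[0,h]$ and $k\ge\min(s-h,(S-s)/2)$ on $[h,S]$. Their travel times are therefore at most $T:=T_1+T_2$, where $T_2$ is a constant independent of $h$. With this deadline,
$$E^*_{\Phi_1}\le(1+o(1))d,\qquad E^*_{\Phi_2}<\infty.$$

**A trajectory serving both powertrains.** Suppose that $k\in\mathcal K(\kappa T)$ meets both energy bounds. Then $p\le P$ and $W(k)\le(C+o(1))d$.

By (17), $D\le W(k)=o(k_0)$. So $k$ spends at least $(1-o(1))T_1$ on $[0,h]$, and at most $(\kappa-1+o(1))T_1$ on $[h,S]$. Since $p\le P$, its traction work $W_2$ on $[h,S]$ satisfies
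$$W_2\le(\kappa-1+o(1))\,d/z.$$
Integrating (17) gives
$$d\le\int_0^Se^{-2(S-s)}u\,ds\le z\,(W(k)-W_2)+W_2=zW(k)+(1-z)W_2.$$
Inserting the bounds on $W(k)$ and $W_2$ yields
$$C\ge\frac\kappa z-\frac{\kappa-1}{z^2}-o(1).\tag{18}$$

The supremum of $\kappa/z-(\kappa-1)/z^2$ over $z\in(0,1)$ is $C(\kappa)$. It is attained at $z=2(\kappa-1)/\kappa$ if $\kappa<2$, and approached as $z\to1$ if $\kappa=2$. Choosing $z$ suitably and then $h$ small contradicts (18). ∎

Since $C(\kappa)\to\infty$ as $\kappa\to1$, no finite energy factor can be guaranteed on all trips without extra time. The cap in (5) is also essential for $\kappa<2$. By Theorem 3 with $C=1$, every uncapped minimizer of traction work over $\mathcal K(\kappa T)$ on this road exceeds the rating $P$, although $\Phi_2$ can meet the original deadline.

## VI. Conclusion and Outlook

For consumption that is convex in wheel power, without recuperation and under assumption (4), the worst-case cost of powertrain-agnostic planning is exactly the curve $C(\kappa)=\kappa^2/(4(\kappa-1))$, $1<\kappa\le2$. It is attained by minimizing traction work under one power cap. A message of $O(\varepsilon^{-1/2})$ bits reduces the loss in time and energy to $1+\varepsilon$ on a trip of any length, and this order cannot be improved.

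The road in Sec. V has an extreme ratio of speeds, so the certificate of Sec. III-D should be evaluated on measured routes to learn the typical loss. The factors with recuperation are not claimed to be sharp. Consumption maps that depend separately on torque and speed, lower speed bounds, and traffic light time windows are not covered.

## Appendix A. Construction of the Capped Trajectory

*Proof of Lemma 2.* Put $k_b=\theta^2/(2u_{\max}^2)$ and
$$F(y)=\frac{\theta}{\sqrt{2\max(y,k_b)}},\qquad y\in\mathbb R.$$
For $y\ge0$, this is the largest force allowed by both $u\le u_{\max}$ and $p\le\theta$. It has Lipschitz constant $u_{\max}^3/\theta^2$.

We construct the deficit $D=k-k^\theta$ by Skorokhod reflection [15]. For continuous $D$, define
$$X_D(s)=\int_0^s\big(u-F(k-D)-2cD\big),\qquad (\Gamma D)(s)=X_D(s)-\min_{[0,s]}X_D.$$
If $\Lambda\ge2c+u_{\max}^3/\theta^2$, then
$$|\Gamma D-\Gamma\tilde D|(s)\le2\Lambda\int_0^s|D-\tilde D|.$$
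Hence $\Gamma$ is a contraction with factor $1/2$ in the norm $\sup_se^{-4\Lambda s}|D(s)|$. Its fixed point $D$ is Lipschitz and nonnegative, with $D(0)=0$. Set
$$k^\theta=k-D,\qquad u^\theta=u-D'-2cD,\qquad\Omega=\{D>0\}.$$
The pair $(k^\theta,u^\theta)$ satisfies (2), and $k^\theta\le\bar k$.

Outside $\Omega$, $D'=0$ almost everywhere, which gives item 1. Since $D-X_D$ is nondecreasing, $X_D'\le0$ there. Thus $u\le F(k)$, and so $p^\theta\le\theta$ outside $\Omega$. On $\Omega$, the running minimum is locally constant, so $u^\theta=F(k^\theta)\in(0,u_{\max}]$.

We claim that $k^\theta\ge k_b$ on $\Omega$. Otherwise, the relatively open set $U=\{D>0,\ k^\theta<k_b\}$ contains a point $s_1$. Since $0\notin U$, the left endpoint $s_0$ of the component containing $s_1$ is not in $U$. On $(s_0,s_1)$ we have $u^\theta=u_{\max}$. By (4), $k^\theta$ is nondecreasing there, while $D'=u-u_{\max}-2cD\le0$. Hence $k^\theta(s_0)<k_b$ and $D(s_0)>0$. This means $s_0\in U$, a contradiction.

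It follows that $p^\theta=\theta$ on $\Omega$, that $k^\theta\ge0$, and that
$$1/v^\theta\le\max(1/v,\ u_{\max}/\theta).\tag{19}$$
So $k^\theta$ is a trajectory. On a component of $\Omega$ with endpoints $s_0<s_1$, we have $D(s_0)=0$ and
$$\int_{s_0}^{s_1}(u-u^\theta)\,ds=D(s_1)+2c\int_{s_0}^{s_1}D\,ds\ge0.$$
Summing over the components proves item 2.

The function $F$ depends continuously on $\theta$ in the uniform norm, and $\Lambda$ can be chosen locally constant in $\theta$. So the fixed point is continuous in $\theta$. Dominated convergence with (19) shows that $t(k^\theta)$ is continuous. If $\theta\ge\bar p$, then $u\le F(k)$ and the fixed point is $D=0$. This proves item 3. ∎

## Appendix B. Lower Bound on the Catalog Size

*Proof of Theorem 2(b).* Normalize as in Sec. V, so that $c=1$ and the force limits are large. All implied constants are absolute.

**The road.** Let $n$ be even. The road has $n$ segments of length $L$, with $a=a_j=j/n$ on segment $j$. Set $k_0=1/2$ and $\bar k=2$. At a constant pace $\tau=1/v$, the power on segment $j$ is
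$$\pi_j(\tau)=a_j\tau^{-1}+\tau^{-3}.$$
Define
$$J_j(\tau)=\tau\big(\pi_j(\tau)^2+5\big)=a_j^2\tau^{-1}+2a_j\tau^{-3}+\tau^{-5}+5\tau.$$
This function is strictly convex. Let $\tau_j$ be its minimizer, and put $P_j=\pi_j(\tau_j)$.

For a slope parameter $a\in[0,1]$, the optimal speed $v$ and power $P=av+v^3$ satisfy
$$a^2v^2+6av^4+5v^6=5,\qquad\text{equivalently}\qquad P(P+4v^3)=5.$$
The first equation gives $v\in[4/5,1]$ and $dv/da<0$. The second then gives $dP/da>0$ on $[0,1]$. Hence $\tau_j\in[1,5/4]$ and $P_j\in[1,2]$, and there is an absolute constant $c_1\in(0,1/4]$ with
$$P_{j+1}-P_j\ge4\Delta,\qquad\Delta:=c_1/n.$$

On $[3/4,3/2]$ we have $\frac12\le|\pi_j'|\le12$ and $1\le J_j''=O(1)$. Put $\rho=\Delta/12$. Then $|\tau-\tau_j|\le\rho$ implies $|\pi_j(\tau)-P_j|\le\Delta$.

Let $\delta=\gamma/n$ and $L=\delta^{-2}$. The absolute constant $\gamma\le c_1/12$ is fixed below, so $\delta\le\rho$. The deadline is
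$$T=L\sum_j\tau_j+2n.$$

**The powertrains.** For each $\omega\in\{\pm1\}^n$ with $\sum_j\omega_j=0$, put $\tau_j^\omega=\tau_j+\omega_j\delta$ and $q_j=\pi_j(\tau_j^\omega)$. Let $\Phi_\omega$ interpolate $p^2$ linearly at the nodes
$$0<q_1<\dots<q_n<10.$$
Extend it by zero to the left and with its last slope to the right. It is a powertrain with Lipschitz constant at most $20$. Between consecutive nodes $q<q'$,
$$\Phi_\omega(p)-p^2=(p-q)(q'-p)\ge0.\tag{20}$$

For $\tau\ge1/2$ we have $\pi_j(\tau)\le10$. Therefore
$$\ell_j(\tau):=\tau\big(\Phi_\omega(\pi_j(\tau))+5\big)-J_j(\tau_j)\ \ge\ J_j(\tau)-J_j(\tau_j)\ \ge\ 0.$$
We claim that
$$\omega_j(\tau-\tau_j)\le0\quad\Longrightarrow\quad\ell_j(\tau)\ge\rho\delta/2.\tag{21}$$
If $|\tau-\tau_j|\ge\rho$, convexity and the lower bound on $J_j''$ give $\ell_j(\tau)\ge\rho^2/2\ge\rho\delta/2$. Otherwise, $\pi_j(\tau)$ lies in an interpolation interval with endpoint $q_j$. Its distance from $q_j$ is at least $\delta/2$, and its distance from every other node is at least $2\Delta$. By (20), $\ell_j(\tau)\ge\tau\Delta\delta\ge\rho\delta/2$.

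**An upper bound on the optimum.** On the first unit of length of segment $j$, change $k$ linearly to the value corresponding to the pace $\tau_j^\omega$. Hold that pace on the rest of the segment. The forces are $O(1)$, and the speeds lie in $[2/3,4/3]$. Since $\sum_j\omega_j=0$, this trajectory meets the deadline. Using $\Phi_\omega(q_j)=q_j^2$, $J_j'(\tau_j)=0$ and $L\delta^2=1$, we get
$$E^*_{\Phi_\omega}+5T\le L\sum_jJ_j(\tau_j^\omega)+O(n)\le L\sum_jJ_j(\tau_j)+O(n).$$
The right-hand side is $O(nL)$. If $\varepsilon\le\delta^2$, it follows that
$$(1+\varepsilon)\big(E^*_{\Phi_\omega}+5T\big)\le L\sum_jJ_j(\tau_j)+O(n).\tag{22}$$

**A lower bound for any trajectory.** Let $k$ spend the time $L\xi_j$ on segment $j$. The speed limit gives $\xi_j\ge1/2$. By (2) and Jensen's inequality for $\tau\mapsto\tau^{-2}$, the integral of $u$ over the segment is at least $L(a_j+\xi_j^{-2})-2$. So the time average of the power is at least $\pi_j(\xi_j)-2/(L\xi_j)$.

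By Jensen's inequality in time and the Lipschitz bound, the consumption on the segment is at least $L\xi_j\Phi_\omega(\pi_j(\xi_j))-40$. Summing gives
$$E_{\Phi_\omega}(k)+5t(k)\ge L\sum_jJ_j(\tau_j)+L\sum_j\ell_j(\xi_j)-40n.\tag{23}$$

**Counting.** Suppose that $k$ is within $1+\varepsilon$ in time and energy for $\Phi_\omega$. By (22) and (23), $\sum_j\ell_j(\xi_j)\le c_2n\delta^2$, where $c_2$ is absolute and independent of $\gamma$. By (21), at most
$$2c_2n\delta/\rho=24c_2\gamma n/c_1$$
indices satisfy $\omega_j(\xi_j-\tau_j)\le0$. Fix $\gamma$ so that this number is at most $n/4$.

Then $\omega$ lies within Hamming distance $n/4$ of the sign vector of $(\xi_j-\tau_j)_j$, where zero is given the sign $+1$. That vector depends only on $k$. One trajectory therefore serves at most
$$\sum_{i\le n/4}\binom ni\le2^{0.82n}$$
of the vectors $\omega$. There are $\binom n{n/2}\ge2^n/(n+1)$ such vectors, so every $\varepsilon$-catalog has at least $2^{0.18n}/(n+1)$ entries.

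Take $n$ to be the largest even integer not exceeding $\gamma/\sqrt\varepsilon$. Then $\varepsilon\le\delta^2$, and the claim follows for all sufficiently small $\varepsilon$. ∎
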